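\documentclass[envcountsect,envcountsame,11pt]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}

\newcommand{\MAX}{\mathsf{MAX}}
\newcommand{\APX}{\mathsf{APX}}
\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}

\title{A Short Proof for Budget Feasible Mechanisms on Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A buyer with a budget and an additive valuation wants to procure an independent
set of a matroid whose $n$ elements are sellers with private costs. Leonardi,
Monaco, Sankowski and Zhang proved that this can be done by a deterministic,
polynomial time, individually rational, truthful and budget feasible mechanism
with approximation ratio $4$. We give a simpler proof, using a different
mechanism. It holds an affordable set in reserve and offers everybody else the
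rate at which the budget would buy twice the value of that set. The payments are
within budget by construction, and the ratio is a single inequality about the
last round. The proof extends to matroid intersections, and to every family
closed under taking subsets. Given a deterministic polynomial time
$\alpha$-approximation algorithm for the heaviest independent subset of a given
set, it yields ratio $\alpha+3$ with $O(\log n)$ calls to that algorithm. For
$\alpha>1$ this improves the earlier ratios $3\alpha+1$ and $2\alpha+2$.
\end{abstract}

\section{Introduction}
In a procurement auction a buyer purchases goods or services from sellers, each
of whom knows its own cost and may misreport it. Often only certain combinations
of sellers are of use. A firm may have a limited number of positions, or the
purchased jobs may have to fit into one schedule. Matroids and their
intersections describe many restrictions of this kind.

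The difficulty is that sellers must be paid more than their costs if they are to
report them honestly, while the buyer's funds are limited. Singer~\cite{Singer}
introduced \emph{budget feasible mechanisms} for this situation. They are
truthful, their total payment respects the budget, and they are compared with a
buyer who knows all costs and pays nothing extra. For additive valuations,
Leonardi, Monaco, Sankowski and Zhang~\cite{LMSZ} obtained a deterministic
polynomial time mechanism with ratio $4$ under a matroid constraint. For matroid
intersections they obtained ratio $3\alpha+1$ from a deterministic polynomial
time $\alpha$-approximation algorithm for the problem without a budget.

\medskip\noindent{\bf Our Results.}
In Section~\ref{sec:matroids} we give a short, self-contained proof of the main
theorem of~\cite{LMSZ}, the $4$-approximation for matroids. The earlier proofs
sort the sellers by cost per unit of value and delete them one at a time. They
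must then study how a bid affects this order, the stopping point and the
payments. Our mechanism never compares two bids. It only asks whether a seller
accepts a price, and it always holds a solution that it can already pay for. The
proof consists of a growth estimate, one inequality for the ratio, and one
truthfulness argument that covers all sellers.

In Section~\ref{sec:intersections} we replace exact optimization by a
deterministic polynomial time $\alpha$-approximation algorithm. The same proof
gives ratio $\alpha+3$ for matroid intersections and for all other independence
systems. This implies the $(3\alpha+1)$-approximation of~\cite{LMSZ}. We do not
treat the separate result of~\cite{LMSZ} on XOS valuations.

\medskip\noindent{\bf Related Work.}
The simplest earlier proof that we know of is due to Amanatidis, Birmpas and
Markakis~\cite{ABM}. Their paper predates~\cite{LMSZ} on arXiv and gives ratio
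$2\alpha+2$ for every independence system, hence $4$ for matroids. Both papers
build on a deletion procedure of Goel, Nikzad and Singla~\cite{GNS}. We compare
the proofs in Section~\ref{sec:remarks}.

The closest mechanism to ours is \textsc{Iterative-Pruning} of Balkanski,
Garimidi, Gkatzelis, Schoepflin and Tan~\cite{BGGST}, which has ratio $4.75$ for
monotone submodular valuations. We take from that paper the idea of starting
with the best single seller, setting the current solution aside, and pricing the
other sellers for a doubled target. The averaging step in our
Lemma~\ref{lem:growth} also has a counterpart in their Lemma~3. Their targets are
fixed in advance, and their candidate sets can exceed the budget, so the
candidates are repaired and combined at the end. We trim each set before setting
it aside and take twice its actual value as the next target, which makes those
final steps unnecessary. Prices that follow the value of a current solution are
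also used in~\cite{HWHC,HL}. These mechanisms, like ours, are descending clock
auctions. The truthfulness of such auctions is well known (see Milgrom and
Segal~\cite{MS}), and we include the argument for completeness.

Better ratios are known in some cases. For additive valuations with no constraint
besides the budget, Gravin, Jin, Lu and Zhang~\cite{GJLZ} give a deterministic
mechanism with ratio $3$, and Chen, Gravin and Lu~\cite{CGL} prove a
deterministic lower bound of $1+\sqrt2$. Han and Lu~\cite{HL} give a
deterministic clock auction with ratio $3.796$ for monotone submodular
valuations. One can apply it to the weighted rank function of a matroid and keep
a heaviest independent subset of the winners, so $4$ is not the best ratio
available for a single matroid. Their analysis is considerably longer. It does
not cover matroid intersections, where the corresponding valuation need not be
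submodular~\cite[Proposition~4.1]{ABM}.

\section{Preliminaries}
\paragraph{Matroids.}
An \emph{independence system} is a pair $\mathcal M=(E,\mathcal I)$, where $E$ is
a set of $n$ elements and $\mathcal I$ is a nonempty family of subsets of $E$
that is closed under taking subsets. The members of $\mathcal I$ are called
\emph{independent}, and we have an oracle that recognizes them. The system is a
\emph{matroid} if, whenever $I,J\in\mathcal I$ and $|I|<|J|$, some
$e\in J\setminus I$ has $I\cup\{e\}\in\mathcal I$.

\paragraph{Matroid Budget Feasible Mechanisms.}
The buyer has a budget $b>0$. Each element $e$ has a public weight $w_e$ and a
private cost $c_e\ge0$, and it declares a cost $d_e\ge0$. For a vector $x$ and a
set $X$ we write $x(X)=\sum_{e\in X}x_e$. Elements of weight zero and elements
that belong to no independent set can be deleted beforehand. We therefore assume
that $w_e>0$ and $\{e\}\in\mathcal I$ for all $e$.

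Given the declarations, a mechanism buys an independent set $W$ and pays an
amount $p_e$ to each $e\in W$. An element of $W$ has utility $p_e-c_e$. All other
elements are paid nothing and have utility $0$. The following properties are
required for every vector of declarations.

\paragraph{Individual Rationality:} $p_e\ge d_e$ for all $e\in W$.

\paragraph{Truthfulness:} With the other declarations fixed, each element $e$
maximizes its utility by declaring $d_e=c_e$.

\paragraph{Budget Feasibility:} $p(W)\le b$.

\paragraph{Competitiveness:} The mechanism is \emph{$\rho$-competitive} if
$w(\OPT)\le\rho\,w(W)$, where $\OPT$ is a heaviest independent set subject to
$d(\OPT)\le b$.

\paragraph{Notation.}
For $A\subseteq E$, let $\MAX(A)$ be a heaviest independent subset of $A$, with
costs ignored. In a matroid the greedy algorithm finds it in polynomial
time~\cite{Schrijver}. All ties are broken by fixed rules that do not look at the
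declarations.

\section{Mechanisms for Matroids}\label{sec:matroids}
The mechanism keeps a \emph{reserve} $S$, an independent set whose members have
accepted prices that sum to at most $b$. The first reserve is a heaviest element
at price $b$. In each round the elements outside $S$ are offered $b/(2w(S))$ per
unit of weight, and $T$ is a heaviest independent set among those that accept. If
we can afford $T$, then the better of $S$ and $T$ is a good solution. If we
cannot, then $T$ contains an affordable set much heavier than $S$, and that set
becomes the reserve.

\begin{algorithm}[h]
\KwIn{$\mathcal M=(E,\mathcal I)$, weights $w$, declarations $d$, budget $b$}
\KwOut{an independent set and its payments}
Set $p_e=b$ for all $e$, and discard from $E$ every $e$ with $d_e>p_e$. If none
is left, buy nothing and stop\label{line:screen}\;
Set $S=\{\tau\}$, where $\tau$ is a heaviest element of $E$\;
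\While{true}{
  Set $p_e=\dfrac{b\,w_e}{2w(S)}$ for every $e\in E\setminus S$\label{line:price}\;
  Set $A=\{e\in E\setminus S: d_e\le p_e\}$ and $T=\MAX(A)$\label{line:ask}\;
  \lIf{$p(T)\le b$}{buy the heavier of $S$ and $T$ at the prices $p$, and
  stop\label{line:stop}}
  Remove elements from $T$, lightest first, until $p(T)\le b$. Then set
  $S=T$\label{line:trim}\;
}
\caption{Procuring an independent set with a reserve}
\label{mech}
\end{algorithm}

\begin{theorem}\label{thm:matroid}
On every matroid, Mechanism~\ref{mech} is deterministic, runs in polynomial time,
and is individually rational, truthful, budget feasible and $4$-competitive.
\end{theorem}

The set bought is independent, because $T$ is independent and $S$ is either
$\{\tau\}$ or a subset of an earlier $T$. We first check that the reserve grows.

\begin{lemma}\label{lem:growth}
Each execution of Line~\ref{line:trim} multiplies $w(S)$ by more than $4/3$.
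\end{lemma}
\begin{proof}
By induction we may assume $w(S)\ge w_\tau$. Let $U$ be the set $T$ just before
the last removal. Since $p(U)>b$, we have $w(U)>2w(S)\ge2w_\tau$, so $U$ has at
least three elements. Removing the lightest of them leaves weight at least
$\frac23w(U)>\frac43w(S)$. \qed
\end{proof}

As $w_\tau\le w(S)\le nw_\tau$, there are at most $1+\log_{4/3}n$ rounds, and the
running time is polynomial. The lemma also shows that \emph{prices never rise}:
they start at $b$, and the prices in Line~\ref{line:price} are at most $b/2$ and
fall from round to round.

\subsection{Approximation}
\begin{lemma}\label{lem:approx}
In the last round, $w(\OPT)\le3w(S)+w(T)$.
\end{lemma}
\begin{proof}
Line~\ref{line:screen} discards no element of $\OPT$. Hence each $e$ in
$R=\OPT\setminus(S\cup A)$ has refused its current price, which means that
$w_e<2w(S)\,d_e/b$. Since $d(R)\le b$, we get $w(R)\le2w(S)$. The set
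$\OPT\cap A$ is an independent subset of $A$, so it weighs at most $w(T)$.
Therefore
\[
w(\OPT)=w(\OPT\cap S)+w(\OPT\cap A)+w(R)\le w(S)+w(T)+2w(S).
\]
\qed
\end{proof}

The mechanism buys the heavier of $S$ and $T$, so it is $4$-competitive. (If it
stops in Line~\ref{line:screen}, then $\OPT$ is empty.)

\subsection{Truthfulness}
Fix an element $e$ and the declarations of the others. Call the run with $d_e=0$
the \emph{reference run}, and let $q$ be the last price of $e$ in it. This is
also the lowest price of $e$ in that run.

\begin{lemma}\label{lem:truth}
If $d_e\le q$, the outcome is that of the reference run. If $d_e>q$, then $e$ is
not bought.
\end{lemma}
\begin{proof}
The mechanism reads $d_e$ only to test whether $e$ accepts a newly set price.
Hence the run follows the reference run until $e$ refuses a price, and such a
refusal occurs exactly when $d_e>q$. A refusal in Line~\ref{line:screen} discards
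$e$. After a refusal in Line~\ref{line:ask}, $e$ lies in neither $S$ nor $T$. In
the next round, if there is one, $e$ is therefore outside the reserve, receives a
lower price, and refuses again. So it is never bought. \qed
\end{proof}

If $e$ is not bought in the reference run, every declaration gives it utility
$0$. Otherwise its utility is $q-c_e$ for $d_e\le q$ and $0$ for $d_e>q$, and
declaring $d_e=c_e$ gives the larger of the two.

\subsection{Individual Rationality}
Every element of $S$ or $T$ has accepted the last price set for it, and this is
what it is paid if it is bought.

\subsection{Budget Feasibility}
Each reserve has $p(S)\le b$ when it is formed, and its prices do not change
while it is the reserve. The set $T$ is bought only if $p(T)\le b$. This
completes the proof of Theorem~\ref{thm:matroid}.

\subsection{Remarks}\label{sec:remarks}
\paragraph{Comparison with the earlier proofs.}
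In~\cite{LMSZ}, truthfulness takes four lemmas, one for each possible role of a
seller, and three of them follow the seller's position in the sorted order. The
ratio needs two cases, according to whether the budget is exhausted. The shorter
proof in~\cite[Section~4]{ABM} shows that the deletion rule is monotone and
applies Myerson's characterization of truthful payments. It then bounds the
threshold payments and compares the last two iterations to bound the value. To
combine the result with the best single seller, it also shows that a winner
cannot change the winning set while remaining a winner.

Here the payments are explicit prices that the mechanism checks against the
budget, the best single seller is just the first reserve, and the ratio is read
off from one round. The one step we add is Lemma~\ref{lem:growth}. It also bounds
the number of optimization calls by $O(\log n)$, where the deletion procedures as
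stated can make a linear number.

\paragraph{Tightness.}
The ratio $4$ is exact for Mechanism~\ref{mech}. Take four elements, with all
sets independent. Two have weight $1$ and cost $0$, and two have weight
$1-\varepsilon$ and cost $b/2$. The mechanism stops in the first round with
weight $1$, while $w(\OPT)=4-2\varepsilon$.

\section{Mechanisms for Matroid Intersections}\label{sec:intersections}
The common independent sets of several matroids on $E$ form an independence
system, so we state the extension for an arbitrary independence system
$(E,\mathcal I)$. Let $\alpha\ge1$, and let $\APX$ be a deterministic polynomial
time algorithm that, given the weights and a set $A\subseteq E$, returns an
independent set $\APX(A)\subseteq A$ with $w(\MAX(A))\le\alpha\,w(\APX(A))$.
Restricting matroids to $A$ gives matroids again. Hence any deterministic
polynomial time $\alpha$-approximation algorithm for weighted matroid
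intersection, as assumed in~\cite{LMSZ}, provides such an $\APX$.

\begin{theorem}\label{thm:intersection}
Let $(E,\mathcal I)$ and $\APX$ be as above. With $T=\APX(A)$ in
Line~\ref{line:ask}, Mechanism~\ref{mech} is deterministic, runs in polynomial
time, and is individually rational, truthful, budget feasible and
$(\alpha+3)$-competitive. It calls $\APX$ at most $1+\log_{4/3}n$ times.
\end{theorem}
\begin{proof}
Once $T$ can be computed, Section~\ref{sec:matroids} uses only that $\mathcal I$
is closed under taking subsets and that $T$ is an independent subset of $A$
determined by $A$ and the weights. The single exception is the bound
$w(\OPT\cap A)\le w(T)$ in Lemma~\ref{lem:approx}. It now reads
$w(\OPT\cap A)\le\alpha\,w(T)$, and so
\[
w(\OPT)\le3w(S)+\alpha\,w(T)\le(\alpha+3)\max\{w(S),w(T)\}.
\]
\qed
\end{proof}

We have $\alpha+3\le2\alpha+2\le3\alpha+1$, with strict inequalities for
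$\alpha>1$. Thus Theorem~\ref{thm:intersection} implies the deterministic
guarantees for this problem in both~\cite{ABM} and~\cite{LMSZ}.

\section{Applications}
We list two consequences of Theorem~\ref{thm:intersection}.

\medskip\noindent{\bf Matchings and Two Matroids.}
A maximum weight matching in a general graph, and a maximum weight common
independent set of two matroids, can be found in polynomial
time~\cite{Schrijver}. In both settings we recover the known ratio $4$.

\medskip\noindent{\bf Intersections of $k$ Matroids.}
The greedy algorithm is a $k$-approximation for a heaviest common independent set
of $k$ matroids~\cite{KH}. Using it as $\APX$ gives ratio $k+3$. With the same
algorithm, the bounds of~\cite{ABM} and~\cite{LMSZ} are $2k+2$ and $3k+1$.

\begin{thebibliography}{99}

\bibitem{ABM}
G.~Amanatidis, G.~Birmpas, and E.~Markakis.
Coverage, matching, and beyond: New results on budgeted mechanism design.
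In \emph{WINE}, 2016. arXiv:1610.00901.

\bibitem{BGGST}
E.~Balkanski, P.~Garimidi, V.~Gkatzelis, D.~Schoepflin, and X.~Tan.
Deterministic budget-feasible clock auctions.
In \emph{SODA}, pages 2940--2963, 2022. arXiv:2107.09239.

\bibitem{CGL}
N.~Chen, N.~Gravin, and P.~Lu.
On the approximability of budget feasible mechanisms.
In \emph{SODA}, pages 685--699, 2011.

\bibitem{GNS}
G.~Goel, A.~Nikzad, and A.~Singla.
Mechanism design for crowdsourcing markets with heterogeneous tasks.
In \emph{HCOMP}, pages 77--86, 2014.

\bibitem{GJLZ}
N.~Gravin, Y.~Jin, P.~Lu, and C.~Zhang.
Optimal budget-feasible mechanisms for additive valuations.
\emph{ACM Transactions on Economics and Computation}, 8(4):21:1--21:15, 2020.

\bibitem{HL}
K.~Han and P.~Lu.
Improved budget-feasible mechanisms for submodular valuations: Beating 4
deterministically in linear time. arXiv:2612.47310, 2026.

\bibitem{HWHC}
K.~Han, Y.~Wu, H.~Huang, and S.~Cui.
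Triple Eagle: Simple, fast and practical budget-feasible mechanisms.
In \emph{NeurIPS}, 2023.

\bibitem{KH}
B.~Korte and D.~Hausmann.
An analysis of the greedy heuristic for independence systems.
\emph{Annals of Discrete Mathematics}, 2:65--74, 1978.

\bibitem{LMSZ}
S.~Leonardi, G.~Monaco, P.~Sankowski, and Q.~Zhang.
Budget feasible mechanisms on matroids. arXiv:1612.03150, 2016.

\bibitem{MS}
P.~Milgrom and I.~Segal.
Clock auctions and radio spectrum reallocation.
\emph{Journal of Political Economy}, 128(1):1--31, 2020.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Singer}
Y.~Singer.
Budget feasible mechanisms. In \emph{FOCS}, 2010. arXiv:1002.2334.

\end{thebibliography}

\end{document}
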